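# The number of linear programs in concave minimization for Gaussian absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study successive linearization for the absolute value equation $Ax-b=|x|$ on the random instances that Zamani and Hladík used to test their concave minimization algorithm. Here $A$ has independent standard normal entries, and $b$ is generated from an independent standard normal solution. We prove that the method finds this solution with probability tending to one as the dimension $n$ grows. For the start at the origin, the number of linear programs divided by $\sqrt{2\ln n}$ converges in distribution to an explicit functional of the smallest singular values of a Gaussian matrix. The limit has infinite mean. We also show that, with probability tending to one, two linear programs suffice if a Newton step is inserted between them.

**Keywords** Absolute value equation · Concave minimization · Average-case analysis · Proximal point method · Random matrices

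## 1 Introduction

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the absolute value equation is

$$Ax-b=|x|. \tag{AVE}$$

Deciding its solvability is NP-hard; see the survey [9]. Its solutions are the zeros of the nonnegative concave objective in

$$\min\ f(x)=e^T(Ax-b-|x|)\quad\text{s.t.}\quad x\in S=\{x: Ax-b\ge |x|\}.$$

Mangasarian [11] proposed to solve this problem by successive linearization.

> **Algorithm 1**
> Choose $x^0\in\mathbb R^n$. For $t=0,1,\dots$:
> 1. Put $\varphi^t=A^Te-\operatorname{sign}(x^t)$, and let $x^{t+1}$ be a vertex minimizing $(\varphi^t)^Tx$ over $S$.
> 2. Stop if $(\varphi^t)^T(x^{t+1}-x^t)=0$.

The method is finite, but it may stop at a point that is not a solution. Zamani and Hladík [20, Algorithm 3] added a move to an adjacent vertex at such points. They proved that the modified method solves (AVE) if the generalized Jacobian of $Ax-|x|$ is nonsingular at every vertex of $S$. They tested it on Gaussian instances with $50\le n\le1000$. The success rate was between 91% and 95%, and the average number of linear programs rose from 3.8 to 7.4.

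We ask what these two statistics do as $n\to\infty$. The classical condition $\sigma_{\min}(A)>1$ of [14] does not help, since $\sigma_{\min}(A)$ has order $n^{-1/2}$. General rates for difference-of-convex algorithms [1] concern only stationarity. We know of no earlier probabilistic analysis of Algorithm 1. Zhang and Li [21] analyze a different iterated linear program, with a fixed number of rounds, for the binary perceptron.

We work with the following model.

**Assumption 1** The entries of $A$ are independent $N(0,\sigma^2)$, with $\sigma>0$ fixed, and $b=Ax^\star-|x^\star|$. The entries of $x^\star$ are independent of $A$ and are i.i.d. with a fixed symmetric law. The variable $|x_1^\star|$ has a density that equals $\kappa+O(u)$ as $u\downarrow0$, where $\kappa>0$. The point $x^0$ is deterministic, and its fraction of nonzero entries tends to $\alpha\in[0,1]$.

The instances of [20] have $\sigma=1$ and a standard normal $x^\star$.

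Let $G$ be an $n\times n$ standard Gaussian matrix. Its smallest singular values, multiplied by $\sqrt n$, converge in finite-dimensional distributions to a sequence $0<\beta_1<\beta_2<\cdots$, called the hard edge [16, Theorem 1]. Let $\nu_1,\nu_2,\dots$ be independent standard normal variables, independent of this sequence, and put

$$X=\int_0^\infty\Big(\sum_{k\ge1}\beta_k^2\nu_k^2\exp(-2\tau\beta_k^2)\Big)^{1/2}d\tau. \tag{1}$$

Our main result, Theorem 1, says that under Assumption 1 both Algorithm 1 and the algorithm of [20] find $x^\star$ with probability tending to one. Moreover, the number $N_n$ of linear programs they solve satisfies

$$\frac{N_n}{\sqrt{2\ln n}}\ \Longrightarrow\ \frac{\sqrt{1+\alpha}}{\sigma}\,X .$$

The proof shows that the linear programs follow a proximal point iteration for the gauge of a Gaussian polytope, and then computes when this iteration reaches zero. The view of a difference-of-convex algorithm as a Bregman proximal method is known [7]. So is the study of extinction times of homogeneous gradient flows [3].

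Section 2 collects estimates for Gaussian instances. Section 3 derives the proximal iteration, and Sect. 4 proves the limit law. Section 5 shows that one Newton step reduces the number of linear programs to two. Section 6 compares the results with the published experiments.

**Notation** We write $e$ for the vector of ones, $e_j$ for a unit coordinate vector, $\circ$ for the entrywise product and $h^-=\max(-h,0)$. We set $\operatorname{sign}(0)=0$. The norm $\|\cdot\|$ is Euclidean. The vector $\xi_{\le k}$ keeps the first $k$ entries of $\xi$ and has zeros elsewhere, and $\xi_{>k}=\xi-\xi_{\le k}$. The letter $c$ denotes positive absolute constants. Throughout,

$$\ell=\sqrt{2\ln n},\qquad K=\lceil\exp\ell\rceil,\qquad L=\ell^3,\qquad m=\lceil\ell^{1.8}\rceil .$$

Thus $K=n^{o(1)}$, and $K$ grows faster than every power of $\ell$.

"Whp" means with probability tending to one. For random quantities, $O(\cdot)$ and $o(\cdot)$ are meant in probability. If the quantity depends on a vector or an index, they refer to its supremum over the stated range. We use finitely many events that hold whp and work on their intersection. Standard concentration and net estimates can be found in [18].

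## 2 Gaussian instances

Assumption 1 is in force from now on. Put

$$a=|x^\star|,\qquad D=\operatorname{diag}(\operatorname{sign}x^\star),\qquad B=AD-I,\qquad C=B^{-1}.$$

Then $a$, $D$ and $B$ are independent, and $B$ is distributed as $\sigma G-I$. We use the variables $h=D(x-x^\star)$ and $w=Bh$. Direct substitution gives

$$Ax-b-|x|=w-r(Cw),\qquad r(h)=|a+h|-(a+h)=2(a+h)^- .$$

Up to a constant in the objective, the linear program at iteration $t$ is

$$\min\ F(w)=e^Tw-q^TCw\quad\text{s.t.}\quad w\ge r(Cw), \tag{2}$$

with $q=q^t=D\operatorname{sign}(x^t)-e$. If $w^t$ corresponds to $x^t$, then $q^t=q(w^t)$, where

$$q(w)=\operatorname{sign}(a+Cw)-e.$$

The point $x^\star$ corresponds to $w=0$. Every feasible $w$ is nonnegative, so

$$C^Tq<e\quad\text{implies that $w=0$ is the only optimal solution of (2).} \tag{3}$$

Write the singular value decomposition as

$$B=n^{-1/2}\sum_{k=1}^n\theta_kv_ku_k^T,\qquad \theta_1\le\dots\le\theta_n,$$

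with independent random signs on the pairs $(u_k,v_k)$. Let $U$ and $V$ have columns $u_k$ and $v_k$, and let $W=U^TV$. For the matrix $\sigma G$, the objects $U,V,\theta$ are independent and $U,V$ are Haar distributed. Relative to that law, $B$ has density proportional to

$$\exp(-\sigma^{-2}\operatorname{tr}B)=\exp\Big(-\sigma^{-2}n^{-1/2}\sum_k\theta_ku_k^Tv_k\Big). \tag{4}$$

This depends only on $(\theta,W)$. Hence each of $U$ and $V$ is Haar distributed and independent of $(\theta,W)$.

We need two bounds for the singular values $s_1\le\dots\le s_n$ of $G$. For all $k\le n$,

$$\mathbb P(\sqrt n\,s_k\le uk)\le(cu)^{k^2}\quad(u>0),\qquad \mathbb P(\sqrt n\,s_k>cuk)\le\exp(-uk/c)\quad(u>1). \tag{5}$$

The first is due to Szarek [17], as stated in [15, Theorem 1.2]. The second is [19, Theorem 1.6].

Small singular values of shifted matrices are studied in much greater generality in [4,5]. For our shift, a second moment computation is enough.

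**Lemma 1** *For every fixed $k$, $(\theta_1,\dots,\theta_k)\Rightarrow\sigma(\beta_1,\dots,\beta_k)$. Moreover, $\max_{k\le n}(\theta_k/k+k/\theta_k)=O(1)$.*

*Proof* Let $P,P'$ be independent Haar orthogonal matrices, independent of $G$. The singular values of $B/\sigma$ have the same law as those of $G-P/\sigma$. Put $\lambda=1/(n\sigma^2)$. Gaussian integration in each entry shows that the likelihood ratio of $G-P/\sigma$ with respect to $\sqrt{1+\lambda}\,G$ has second moment

$$\Big(1+\frac{\lambda^2}{1+2\lambda}\Big)^{n^2/2}\ \mathbb E\exp\Big(\frac{(1+\lambda)\operatorname{tr}(P^TP')-\lambda n}{\sigma^2(1+2\lambda)}\Big).$$

The moment $\mathbb E(\operatorname{tr}P)^j$ is the dimension of the space of orthogonally invariant tensors of order $j$. By the first fundamental theorem of invariant theory, this space is spanned by pairings. Thus $\mathbb E\exp(u\operatorname{tr}P)\le\exp(u^2/2)$.

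The second moment is therefore at most $\exp\big((\tfrac12-1+\tfrac12)\sigma^{-4}+o(1)\big)=1+o(1)$. So the two laws have total variation distance $o(1)$. The claims follow from the hard edge limit and from a union bound in (5). □

Let $U_K,V_K$ consist of the first $K$ columns of $U,V$. Define

$$\Theta=\operatorname{diag}(\theta_1,\dots,\theta_K),\qquad\Gamma=\sqrt n\,V_K^T,\qquad Z=U_K^TC=\Theta^{-1}\Gamma,$$

$$Q=\{d\in\mathbb R^K:Z^Td\le e\},\qquad g=U_K^Tq^0 .$$

The columns of $\Gamma$ and $Z$ are denoted by $\gamma_j$ and $z_j$.

The vector $q^0$ is independent of $B$. Its $i$th entry is $-1$ if $x_i^0=0$, and is uniform on $\{0,-2\}$ otherwise. Hence $\|q^0\|^2/n\to1+\alpha$ in probability. It follows that $g$ is independent of $\theta$, that $\mathbb Eg_k^2\le4$, and that

$$(g_1,\dots,g_k)\Rightarrow\sqrt{1+\alpha}\,(\nu_1,\dots,\nu_k)\quad\text{for fixed }k. \tag{6}$$

The second part of (iii) below is a sharp-constant form of the classical inradius estimate for Gaussian polytopes; cf. [8].

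**Lemma 2** *The following estimates hold, uniformly in $j\le n$.*

(i) *The entries of $U,V$ are $O(\ell n^{-1/2})$, and those of $C$ are $O(\ell^4n^{-1/2})$.*

(ii) *$\|z_j\|=O(\ell)$, $\|(z_j)_{>m}\|=O(\ell/m)$ and $\|Ce_j-U_Kz_j\|=O(K^{-1/2})$.*

(iii) *$\|(\gamma_j)_{\le m}\|\le\ell+O(\sqrt m)$. Whp $\max_i\gamma_i^T\omega\ge(\ell-3)\|\omega\|$ for all $\omega\in\mathbb R^K$.*

(iv) *$\|C^Tq^0-Z^Tg\|_\infty=O(\ell K^{-1/2})$, $\|\Theta^{-1}g\|_1=O(\ell)$ and $\operatorname{dist}(g,\tfrac12Q)=O(\ell^{1.05})$.*

*Proof* (i) The first bound is a union bound on the sphere. The second follows from $C_{ij}=\sqrt n\sum_kU_{ik}V_{jk}/\theta_k$ and $\sum_k\theta_k^{-1}=O(\ell^2)$.

(ii) Each row of $\sqrt n\,V$ is uniform on the sphere of radius $\sqrt n$ and independent of $\theta$. As a function of this row, $(\sum_{i>k}nV_{ji}^2/\theta_i^2)^{1/2}$ has Lipschitz constant $1/\theta_{k+1}$ and mean square $\sum_{i>k}\theta_i^{-2}$. By concentration and Lemma 1, its maximum over $j$ is $O((k+1)^{-1/2}+\ell/(k+1))$. Take $k=0,m,K$.

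(iii) We may realize $\Gamma$ as $(YY^T/n)^{-1/2}Y$, with $Y$ a standard Gaussian $K\times n$ matrix. Corresponding columns of $\Gamma$ and $Y$ differ by $O(Kn^{-1/2})$, so it suffices to treat $Y$.

The norm of an $m$-dimensional standard Gaussian vector exceeds $\sqrt m+\ell+1$ with probability at most $\exp(-(\ell+1)^2/2)=o(1/n)$. This gives the first claim.

For a fixed unit vector $\omega$, all entries of $Y^T\omega$ are at most $\ell-2$ with probability at most

$$\exp\big(-n\,\mathbb P(\nu_1>\ell-2)\big)\le\exp\big(-c\exp(2\ell)/\ell\big).$$

This permits a union bound over a $1/n$-net of the sphere with at most $(3n)^K$ points. Passing from the net to the sphere costs $O(\sqrt K/n)$.

(iv) For a fixed index set $J$, let $z=\sqrt n\sum_{k\in J}\theta_k^{-1}(u_k^Tq^0)v_k$. Then $\|z\|^2=O(n/\min J)$. Given $q^0$, the law of $z$ is invariant under orthogonal maps that fix $q^0$, because the law of $B$ is invariant under orthogonal conjugation. The component of $z$ along $q^0$ has entries $O(\|z\|/\sqrt n)$. The remaining component has a uniformly random direction in $(q^0)^\perp$. Therefore

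$$\|z\|_\infty=O\big(\ell(\min J)^{-1/2}\big).$$

The choice $J=\{K+1,\dots,n\}$ gives the first claim. For $k=\lceil\ell^{2.1}\rceil$ and $J=\{k+1,\dots,K\}$, we get $g_{>k}\in\frac12Q$ whp. Since $\|g_{\le k}\|=O(\sqrt k)$, the third claim follows. Finally, $\sum_{k\le K}|g_k|/\theta_k=O(\ln K)=O(\ell)$. □

By (ii) and (iii), whp

$$\{d:\|d\|\le\ell^{-2}\}\subseteq\tfrac12Q,\qquad\|\Theta^{-1}d\|\le\frac1{\ell-3}\quad\text{for all }d\in Q. \tag{7}$$

## 3 Concave minimization as a proximal point method

We first show that the piecewise linear function $e^Tr(Cw)$ is almost quadratic on a large ball. We include weights, which will control $r(Cw)$ in the constraints. Let

$$\Psi=\{e\}\cup\{e+\ell^{-2}\sqrt n\,v_k:k\le K\}.$$

By Lemma 2(i), whp all vectors in $\Psi$ have entries in $[0,2]$.

**Lemma 3** *Uniformly over $\psi\in\Psi$ and $\|w\|_1\le L$,*

$$\psi^Tr(Cw)=\frac\kappa2\|Zw\|^2+O(K^{-1/3}).$$

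*Proof* *Step 1: averaging over $a$.* Put $\delta=\ell^8n^{-1/2}$, and condition on a matrix $B$ with $L\max|C_{ij}|\le\delta$. Then $h=Cw$ satisfies $\|h\|_\infty\le\delta$. So $r_i(h)=0$ unless $i\in J=\{i:a_i\le\delta\}$, and $\mathbb E|J|=O(n\delta)$.

The maps $h_i\mapsto\psi_ir_i(h)$ are $4$-Lipschitz and vanish at zero. Let $\epsilon_i$ be independent random signs. Symmetrization and contraction [10, Lemma 6.3 and Theorem 4.12] give

$$\mathbb E\sup_{\|w\|_1\le L}\big|\psi^Tr(Cw)-\mathbb E\,\psi^Tr(Cw)\big|\le16\,\mathbb E\max_j\Big|\sum_{i\in J}\epsilon_iLC_{ij}\Big|\le16\,\delta\sqrt{2\ln(2n)\,\mathbb E|J|}.$$

The right side is at most $n^{-1/4+o(1)}$, and this remains true after summing over $\Psi$. By the assumption on the density,

$$\mathbb E\,r_i(h)=2\int_0^{h_i^-}(h_i^--u)(\kappa+O(u))\,du=\kappa(h_i^-)^2+O(\delta^3).$$

Hence $\psi^Tr(h)=\kappa\,\psi^T(h^-\circ h^-)+O(n^{-1/5})$ uniformly.

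*Step 2: truncation.* By Lemma 2(ii), $\|Cw-U_KZw\|=O(LK^{-1/2})$ and $\|Zw\|=O(L\ell)$. Replacing $h$ by $U_KZw$ thus changes $\psi^T(h^-\circ h^-)$ by $O(L^2\ell K^{-1/2})$. It remains to prove that

$$\psi^T(h^-\circ h^-)=\tfrac12+O(n^{-1/11})\qquad\text{for }h=U_K\xi,\ \|\xi\|=1. \tag{8}$$

*Step 3: near orthogonality of $U_K$ and $V_K$.* Let $n_0=\lceil n^{1/5}\rceil$. Condition on $\theta$, $U$ and all $v_k$ with $k>n_0$. By (4), the law of $(v_1,\dots,v_{n_0})$ has density at most

$$\exp(2\sigma^{-2}n^{-1/2}n_0\theta_{n_0})=1+o(1)$$

relative to a uniformly random orthonormal basis of an $n_0$-dimensional space. For such a basis, $\mathbb E(u_i^Tv_k)^2\le1/n_0$. Hence $\|U_K^TV_K\|_F=O(Kn^{-1/10})$.

Write $v_k=v_k'+v_k''$ with $v_k'=U_KU_K^Tv_k$. By Lemma 2(i), $\sqrt n\|v_k'\|_\infty\le n^{-1/10+o(1)}$ for $k\le K$. The contribution of $v_k'$ to (8) is therefore within the stated error.

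*Step 4: cancellation.* Since $\|h^-\|^2=\frac12(1-\sum_ih_i|h_i|)$, it suffices to bound

$$\sum_ih_i|h_i|\qquad\text{and}\qquad\sqrt n\,(v_k'')^T(h^-\circ h^-).$$

Fix $\xi$. Given the rows of $U$ up to sign, the first expression is a sum with independent random signs. Given $U_K$ and $W$, the vector $v_k''$ is uniform on a sphere of radius at most one in the orthogonal complement of the range of $U_K$. Thus both expressions are conditionally centered and subgaussian, with parameter $O(\|h\circ h\|)\le n^{-1/2+o(1)}$.

Both are $2\sqrt n$-Lipschitz in $\xi$ on the unit sphere. A union bound over $k\le K$ and a $1/n$-net of size $(3n)^K$ bounds them uniformly by $n^{-1/2+o(1)}$. This proves (8). □

**Corollary 1** *Uniformly over $\|w\|_1\le L$,*

$$\|\Gamma r(Cw)\|_\infty=O(K^{-1/4}). \tag{9}$$

*Uniformly over $\|w\|_1\le L/2$ and $j\le n$,*

$$\|C^Tq(w)-\kappa Z^TZw\|_\infty=O(K^{-1/7}),\qquad\|\Gamma(q(w)\circ Ce_j)\|_\infty=O(K^{-1/7}). \tag{10}$$

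*Proof* Subtracting the case $\psi=e$ of Lemma 3 from the other cases gives (9).

The function $\psi^Tr$ is convex, and $\psi\circ q(w)$ is a subgradient of it at $Cw$. For $\tau=\pm K^{-1/6}$, Lemma 3 at $w$ and $w+\tau e_j$ yields

$$\tau(\psi\circ q(w))^TCe_j\le\kappa\tau z_j^TZw+\tfrac\kappa2\tau^2\|z_j\|^2+O(K^{-1/3}).$$

Hence $(\psi\circ q(w))^TCe_j=\kappa z_j^TZw+O(\ell^2K^{-1/6})$. The case $\psi=e$ is the first part of (10). Subtracting it from the other cases gives the second part. □

We shall combine these bounds with

$$\|Zy\|=O(\|\Gamma y\|_\infty),\qquad|\xi^TZy|\le\|\Theta^{-1}\xi\|_1\|\Gamma y\|_\infty. \tag{11}$$

By (7), $Q$ is bounded. Linear programming duality gives two expressions for the gauge of the convex hull of the $z_j$:

$$p(\xi)=\min\{e^Ty:Zy=\xi,\ y\ge0\}=\max_{d\in Q}d^T\xi .$$

Let $\Pi_Q$ be the Euclidean projection onto $Q$. The proximal map of $p$ is

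$$\operatorname{prox}(\xi)=\operatorname*{argmin}_\zeta\big\{p(\zeta)+\tfrac12\|\zeta-\xi\|^2\big\}=\xi-\Pi_Q\xi ,$$

and it is nonexpansive. The next proposition says that one linear program performs one proximal step.

**Proposition 1** *Whp the following holds for all $q\in\mathbb R^n$ and $\xi\in\mathbb R^K$ with*

$$\|C^Tq-Z^T\xi\|_\infty\le K^{-1/8},\qquad\|\Theta^{-1}\xi\|_1\le\ell^2,\qquad\operatorname{dist}(\xi,\tfrac12Q)\le\ell^{1.1}. \tag{12}$$

*Problem (2) has an optimal solution, and each optimal solution $w$ satisfies*

$$\|w\|_1\le L/2,\qquad|F(w)|\le L,\qquad\|\kappa Zw-\operatorname{prox}(\xi)\|\le K^{-1/20}.$$

*Proof* Put $H(y)=e^Ty+\frac\kappa2\|Zy\|^2-\xi^TZy$. Let $w$ be feasible with $\|w\|_1\le L$, and let $y=w-r(Cw)\ge0$ be its slack. Lemma 3, (9), (11) and (12) give

$$\|Zw-Zy\|=O(K^{-1/4}),\qquad F(w)=H(y)+O(LK^{-1/8}). \tag{13}$$

By the last condition in (12), every $y\ge0$ satisfies

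$$H(y)\ge\tfrac12e^Ty+\tfrac\kappa2\|Zy\|^2-\ell^{1.1}\|Zy\| .$$

Thus $H(y)\le1$ implies that $e^Ty$, $\|Zy\|^2$ and $|H(y)|$ are $O(\ell^{2.2})$. Consequently, a feasible $w$ with $\|w\|_1\le L$ and $F(w)\le0$ has $\|w\|_1=e^Ty+e^Tr(Cw)=O(\ell^{2.2})$. Whp this is less than $L/2$.

The set of feasible points with $F\le0$ is convex and contains zero. It therefore lies entirely in the ball $\|w\|_1\le L/2$. This proves existence and the first two bounds.

Let $\hat y$ minimize $H$ over $y\ge0$. The substitution $\zeta=\kappa Zy$ shows that $\kappa Z\hat y=\operatorname{prox}(\xi)$. We claim that $\hat y$ is the slack of a feasible point. Consider the compact convex set

$$\mathcal V=\{u\ge0:\|u\|_1\le L/2,\ \|Zu\|\le1\}.$$

As $H(\hat y)\le0$, both $e^T\hat y$ and $\|Z\hat y\|^2$ are $O(\ell^{2.2})$. By Lemma 3, (9) and (11), the continuous map $u\mapsto r(C(\hat y+u))$ sends $\mathcal V$ into itself. Brouwer's theorem gives a fixed point $u$. Then $\hat y+u$ is feasible, has slack $\hat y$, and has $1$-norm at most $L$.

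Now let $w$ be optimal, with slack $y$. By (13) and the optimality of $\hat y$ for the quadratic function $H$,

$$\tfrac\kappa2\|Z(y-\hat y)\|^2\le H(y)-H(\hat y)\le O(LK^{-1/8}).$$

Together with (13), this proves the last bound. □

## 4 The number of linear programs

We now study the exact proximal iteration

$$\xi^0=g,\qquad d^t=\Pi_Q\xi^{t-1},\qquad\xi^t=\xi^{t-1}-d^t .$$

Let $t_*$ be the first index with $\xi^t=0$. The projection property gives $(d^t)^T\xi^t=p(\xi^t)$, and hence

$$\|\xi^{t-1}\|^2=\|\xi^t\|^2+2p(\xi^t)+\|d^t\|^2 .$$

The sequence $p(\xi^t)$ is nonincreasing by the definition of prox. The sequence $\|d^t\|$ is nonincreasing because prox is nonexpansive. By Lemma 2(iv), $\|\xi^1\|=\operatorname{dist}(g,Q)=O(\ell^{1.05})$. Thus, for $t\ge2$,

$$\|\xi^t\|\le\|\xi^1\|,\qquad p(\xi^t)\le\|\xi^1\|^2,\qquad\|d^t\|\le\frac{\|\xi^1\|}{\sqrt{t-1}}. \tag{14}$$

We measure progress by the norm

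$$\Phi(\xi)=\int_0^\infty\|\Theta\exp(-\tau\Theta^2)\xi\|\,d\tau$$

and by the seminorm $\Phi_m(\xi)=\Phi(\xi_{\le m})$. We will show that almost every step lowers $\Phi_m$ by $(1+o(1))/\ell$.

If $\xi$ is supported on indices with $s\le\theta_k<2s$, the integrand is at most $4s^2\exp(-\tau s^2)\|\Theta^{-1}\xi\|$. So $\Phi(\xi)\le4\|\Theta^{-1}\xi\|$ in this case. Splitting a general vector into such dyadic blocks gives

$$\Phi_m(\xi)\le\Lambda\|\Theta^{-1}\xi\|,\qquad\Lambda=4\big(1+\log_2(\theta_m/\theta_1)\big)=O(\ln\ell). \tag{15}$$

It also gives $\Phi(\xi_{>k})\le c\,\theta_{k+1}^{-1/4}\|\Theta^{-3/4}\xi_{>k}\|$, by summing a geometric series. Therefore

$$\Phi(\xi_{>k})\le c\,\Big(\sup_{i>k}\frac i{\theta_i}\Big)\Big(\sum_{i>k}i^{-3/2}\xi_i^2\Big)^{1/2}. \tag{16}$$

In particular, $\Phi_m(g)=O(1)$.

**Lemma 4** *Put $\varepsilon=\ell^{-0.1}$. Uniformly over all $\xi\ne0$ and $d\in Q$ with*

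$$\|d\|\le\ell^{0.7},\qquad d^T\xi\ge(1-\varepsilon)p(\xi),$$

*and over all subgradients $\mu\in\partial\Phi_m(\xi)$, we have $\ell\,\mu^Td=1+o(1)$.*

*Proof* Write $\xi=Zy$ with $y\ge0$ and $e^Ty=p(\xi)>0$. Lemma 2(ii) and (iii) give

$$\|\xi_{>m}\|=O(\ell^{-0.8})\,p(\xi),\qquad\|\Theta\xi_{\le m}\|\le(1+O(\varepsilon))\,\ell\,p(\xi).$$

Hence $d^T\xi_{\le m}\ge(1-O(\varepsilon))p(\xi)$, and in particular $\xi_{\le m}\neq0$. The unit vector $\omega=\Theta\xi_{\le m}/\|\Theta\xi_{\le m}\|$ then satisfies $\omega^T(\ell\,\Theta^{-1}d)\ge1-O(\varepsilon)$. By (7), $\|\ell\,\Theta^{-1}d\|\le1+O(1/\ell)$. It follows that

$$\|\Theta^{-1}(\ell d-\Theta\omega)\|=O(\sqrt\varepsilon). \tag{17}$$

For every real $s$,

$$\int_s^\infty\|\Theta\exp(-\tau\Theta^2)\xi_{\le m}\|\,d\tau=\Phi_m(\exp(-s\Theta^2)\xi)\ge\mu^T\exp(-s\Theta^2)\xi ,$$

with equality at $s=0$. The derivatives at $s=0$ must agree, so $\mu^T\Theta^2\xi=\|\Theta\xi_{\le m}\|$. Since $\mu_{>m}=0$, this means $\mu^T\Theta\omega=1$. By (15) and (17),

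$$|\ell\,\mu^Td-1|\le\Phi_m(\ell d-\Theta\omega)=O(\Lambda\sqrt\varepsilon)=o(1).\qquad\square$$

**Proposition 2** *Whp $t_*$ is finite, and $t_*/\ell=\Phi_m(g)+o(1)$.*

*Proof* Let $\Delta_t=\Phi_m(\xi^{t-1})-\Phi_m(\xi^t)$. By (7) and (15), $|\Delta_t|=O(\Lambda/\ell)$ for all $t$. Put $t_0=\lceil\ell^{0.9}\rceil$. By (14), whp $\|d^t\|\le\ell^{0.7}$ for all $t>t_0$.

For $t_0<t<t_*$, Lemma 4 applies to the pair $(\xi^t,d^t)$. With $\mu\in\partial\Phi_m(\xi^t)$, convexity gives

$$\Delta_t\ge\mu^Td^t=(1+o(1))/\ell .$$

Since $\Phi_m\ge0$, the index $t_*$ is finite.

For the reverse inequality, let $t_0<t\le t_*-2$. Then $\xi^t\notin Q$, so (7) gives $p(\xi^t)\ge\ell^{-2}\|\xi^t\|\ge\ell^{-4}$. Also $p(\xi^{t_0})=O(\ell^{2.1})$ by (14). As $p(\xi^t)$ is nonincreasing, the inequality $p(\xi^t)<(1-\varepsilon)p(\xi^{t-1})$ holds for only $O(\varepsilon^{-1}\ln\ell)$ of these indices. For all the others,

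$$(d^t)^T\xi^{t-1}=p(\xi^t)+\|d^t\|^2\ge(1-\varepsilon)p(\xi^{t-1}).$$

Lemma 4 now applies to $(\xi^{t-1},d^t)$. With $\mu\in\partial\Phi_m(\xi^{t-1})$, we get $\Delta_t\le\mu^Td^t=(1+o(1))/\ell$.

Thus $\Delta_t=(1+o(1))/\ell$ for all but $O(\ell^{0.9})$ indices $t\le t_*$. The exceptional indices contribute $O(\Lambda\ell^{-0.1})=o(1)$ in total. The claim follows from $\sum_{t\le t_*}\Delta_t=\Phi_m(g)=O(1)$. □

Next we describe the limit variable (1).

**Proposition 3** *We have $0<X<\infty$ almost surely, and $\mathbb P(X>u)\sim\sqrt{2/\pi}\,u^{-1}$ as $u\to\infty$. Moreover,*

$$\Phi_m(g)\Rightarrow\sigma^{-1}\sqrt{1+\alpha}\,X .$$

*Proof* Let $X'$ be defined as in (1), with the term $k=1$ omitted. Then

$$|\nu_1|/\beta_1\le X\le|\nu_1|/\beta_1+X' .$$

The first bound in (5) passes to the limit and gives $\mathbb P(\sup_{k\ge2}k/\beta_k>u)=O(u^{-4})$. Inequality (16) also holds for infinite sequences, by monotone convergence. Hence $\mathbb EX'<\infty$, so $X$ is finite and $\mathbb P(X'>u)=o(1/u)$.

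Edelman [6] proved that $\mathbb P(\beta_1>s)=\exp(-s-s^2/2)$. By dominated convergence,

$$u\,\mathbb P(|\nu_1|/\beta_1>u)\to\mathbb E|\nu_1|=\sqrt{2/\pi}.$$

This proves the tail estimate.

For fixed $k$, the quantity $\Phi(g_{\le k})$ is continuous in $(\theta_i,g_i)_{i\le k}$. It is homogeneous of degree $1$ in $g$ and of degree $-1$ in $\theta$. By Lemma 1 and (6), it converges in law to $\sigma^{-1}\sqrt{1+\alpha}$ times the integral (1) truncated to $k$ terms. These truncations increase to $X$.

By (16) and Lemma 1, $|\Phi_m(g)-\Phi(g_{\le k})|\le\Phi(g_{>k})$ tends to zero in probability as $k\to\infty$, uniformly in large $n$. The convergence follows from [2, Theorem 3.2]. □

**Theorem 1** *Under Assumption 1, Algorithm 1 stops at $x^\star$ with probability tending to one, however ties in the linear programs are broken. The number $N_n$ of linear programs it solves satisfies*

$$\frac{N_n}{\sqrt{2\ln n}}\ \Longrightarrow\ \frac{\sqrt{1+\alpha}}{\sigma}\,X .$$

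*The same holds for Algorithm 3 of [20], which whp never examines an adjacent vertex.*

*Proof* Run the iteration without its stopping test. Put $\zeta^0=g$ and $\zeta^t=\kappa Zw^t$ for $t\ge1$. We claim that whp, for all $t\le\ell^2$, the pair $(q^t,\zeta^t)$ satisfies (12), and

$$\|\zeta^t-\xi^t\|\le tK^{-1/20}. \tag{18}$$

For $t=0$ this is Lemma 2(iv). Suppose that it holds for $t-1$. Proposition 1 and the nonexpansiveness of prox give $\|w^t\|_1\le L/2$ and (18). The first condition in (12) now follows from (10). The other two follow from $\|\zeta^t\|\le\|\xi^1\|+1=O(\ell^{1.05})$ and $\sum_k\theta_k^{-2}=O(1)$. This proves the claim.

By (3), (7) and (12), for $1\le t\le\ell^2$,

$$\|\zeta^t\|\le\ell^{-2}\quad\text{implies that $w=0$ is the only optimal solution at iteration $t$.} \tag{19}$$

Proposition 2 gives $t_*+2\le\ell^2$ whp. By (18) and (19), $w^{t_*+1}=w^{t_*+2}=0$. So the stopping test is met after at most $t_*+2$ linear programs.

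Whp the test is not met at $t=0$. Indeed,

$$(\varphi^0)^T(x^1-x^0)=F(w^1)+(\varphi^0)^T(x^\star-x^0),$$

and $|F(w^1)|\le L$. Given $x^\star$, the last term is normal with variance $\sigma^2n\|x^\star-x^0\|^2$, which is at least $\sigma^2n$ whp. Hence its absolute value exceeds $L$ whp.

Suppose that the test is first met at iteration $t$, where $1\le t\le t_*+1$. Then $w^t$ is itself optimal at iteration $t$. Proposition 1 gives

$$\|\Pi_Q\zeta^t\|=\|\zeta^t-\operatorname{prox}(\zeta^t)\|\le K^{-1/20}.$$

By (7), $\Pi_Q\zeta^t$ is an interior point of $Q$, so it equals $\zeta^t$. Now (19) gives $w^t=w^{t+1}=0$, that is, the algorithm stops at $x^\star$. Moreover, (18) and (7) give $\xi^t\in Q$, so $t_*\le t+1=N_n$.

Thus whp $t_*\le N_n\le t_*+2$, and Propositions 2 and 3 give the limit law. The algorithm of [20] departs from Algorithm 1 only when the test is met at a point with $f\neq0$. We have shown that whp this does not occur. □

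The limit does not depend on the law of $x^\star$, because $\kappa$ cancels in the proximal step. It depends on $x^0$ only through $\alpha$. In distribution, a start with no zero entries asymptotically costs $\sqrt2$ times as many linear programs as the start $x^0=0$.

## 5 An algorithm with two linear programs

By Theorem 1, whp the first linear program does not return $x^\star$. It does, however, bring the iterate close enough for the generalized Newton step of [12] to remove almost all of the remaining error. Mangasarian [13] already combined Newton steps with linear programs. His hybrid method begins with the Newton step and uses a different linear program, and the theorem below does not cover it.

> **Algorithm 2**
> 1. Choose $x^0$ and compute $x^1$ as in Algorithm 1.
> 2. Solve $(A-\operatorname{diag}(\operatorname{sign}x^1))\hat x=b$.
> 3. Return a minimizer of $(A^Te-\operatorname{sign}\hat x)^Tx$ over $S$.

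**Theorem 2** *Under Assumption 1, with probability tending to one, the matrix in step 2 is nonsingular and $x^\star$ is the only minimizer in step 3.*

*Proof* Put $q=q(w^1)$, $h^1=Cw^1$ and $R=e^Tr$. By Proposition 1, $\|w^1\|_1\le L/2$ and $\|Zw^1\|=O(\ell^{1.05})$. In the variable $w$, the system in step 2 reads

$$w=u+q\circ Cw,\qquad u=q\circ a=r(h^1)-q\circ Cw^1 .$$

From (9), (10) and (11), uniformly in $w$,

$$\|Z(q\circ Cw)\|=O(K^{-1/7})\|w\|_1,\qquad\|Zu\|=O(LK^{-1/7}). \tag{20}$$

If $q_i\ne0$, then $a_i+h^1_i\le0$ and $|q_i|\le2$. For these indices,

$$|u_i|\le r_i(2h^1),\qquad|q_ih_i|\le r_i(h^1+h)+r_i(h^1-h)\quad\text{for every }h .$$

The first inequality and Lemma 3 give $\|u\|_1\le R(2h^1)=O(\ell^{2.1})$. For $w\ne0$, use the second with $h=\tau Cw$ and $\tau=L/(2\|w\|_1)$. Lemma 3 gives

$$\tau\|q\circ Cw\|_1\le R(h^1+\tau Cw)+R(h^1-\tau Cw)=\kappa\|Zw^1\|^2+\kappa\tau^2\|Zw\|^2+o(1).$$

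Therefore

$$\|q\circ Cw\|_1\le O(\ell^{-0.9})\|w\|_1+\frac{\kappa L}{2}\,\frac{\|Zw\|^2}{\|w\|_1}. \tag{21}$$

If $w=q\circ Cw$ and $w\neq0$, then (20) and (21) give $\|w\|_1\le o(1)\|w\|_1$, which is impossible. So the system is nonsingular.

Let $\hat w$ be its solution. If $\|\hat w\|_1\ge1$, then (20) gives $\|Z\hat w\|=O(LK^{-1/7})\|\hat w\|_1$. Then (21) gives $\|\hat w\|_1\le O(\ell^{2.1})+o(1)\|\hat w\|_1$. In either case, whp $\|\hat w\|_1\le L/2$, and so $\|Z\hat w\|=O(LK^{-1/7})$ by (20).

By (10) and Lemma 2(ii), $\|C^Tq(\hat w)\|_\infty=o(1)$. The linear program in step 3 is (2) with the vector $q(\hat w)$, so (3) completes the proof. □

## 6 Comparison with computational results

Table 1 of [20] shows a slowly increasing number of linear programs. It also shows a large spread: at $n=1000$ the mean is 7.4 and the standard deviation is 5.4. Both features agree qualitatively with Theorem 1 and Proposition 3.

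The spread does not disappear in the limit. Its heavy tail comes from the smallest singular value of $A-\operatorname{diag}(\operatorname{sign}x^\star)$. Since $\mathbb EX=\infty$, Fatou's lemma shows that the mean of $N_n/\sqrt{\ln n}$ tends to infinity, even over successful runs only. Averages are therefore a fragile summary of such experiments.

The failure rate of 5–9% in that table does not persist as $n\to\infty$. Our estimates are asymptotic, however, and give no useful bound for $n\le1000$, where $\ell<4$. We have not run new experiments. The rate at which the failure probability tends to zero remains open, as does the extension to non-Gaussian matrices.
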